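# A Counting Proof of the Guarantees for Set-based Hands-off Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sperilă, Olaru and Drobot on set-based hands-off control is reproved by a finite counting argument. Under their standing assumptions, which place the origin in the interior of the process-noise polytope, the argument needs neither their Schur stability hypothesis nor their inscribed-ball hypothesis, and it bounds each period of actuation explicitly. Short proofs of their two design theorems are also given. In particular, the invariance certificate behind their synthesis procedure is verified by adding three scalar inequalities.

**Index Terms:** hands-off control, invariant sets, linear matrix inequalities, return time

## I. Introduction

Hands-off control usually means keeping the input at zero for as much time as possible [2], a question still under study for switched systems [3]. Sperilă, Olaru and Drobot [1] proposed a spatial version, in which a linear dynamical controller is switched on when the state leaves a given region and switched off once an inner set is reached. Their main result, Theorem III.1 of [1], states that the constraints always hold, that every period of actuation has uniformly bounded length, and that the state lies in the region whenever the controller is off. Two further theorems explain how to meet its hypotheses.

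The substantial claim is the bound on the length. In [1], which contains the only earlier proof known to us, it comes from a limit. Schur stability makes the powers of the closed-loop matrix vanish, a norm estimate puts the free response inside a ball inscribed in the target, and convexity combines this with the forced response. We replace these steps by one observation: *at activation, the closed-loop state is a multiple of an admissible noise impulse*. The hypothesis that limits the accumulated effect of the noise therefore limits the free response too. Each instant of actuation uses a fixed share of this finite budget, and counting the instants ends the proof.

The longest proof in [1] concerns the synthesis procedure. It derives the matrix inequalities through the S-procedure, Schur complements, congruences and two applications of an imported slack-variable theorem, in the tradition of [4], [5]. Only sufficiency is needed, and we obtain it by evaluating each matrix inequality at one vector.

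Several ingredients are not new. The invariance argument for constraint satisfaction is that of [1]. Support-function tests and set-induced norms are standard [6], [7], as is regarding an initial state as an impulse [8]. The completion of squares behind recursive feasibility is used in [1]; see [5], [9] for related linearization schemes.

Section II fixes the setting and Section III states the three theorems. Section IV tests the explicit bound and Section V concludes. The proofs, which use no result from [1], form the appendix.

## II. Preliminaries

### A. Notation

We write $\oplus$ for the Minkowski sum, $\mathcal A\ominus\mathcal B:=\{x:x+\mathcal B\subseteq\mathcal A\}$, and $y-\mathcal V:=\{y-v:v\in\mathcal V\}$. The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. The Frobenius norm is $\|\cdot\|_F$. A tuple of vectors stands for their vertical stack, and $*$ marks a block determined by symmetry. A matrix is *Schur* if its eigenvalues have modulus less than one. Finally, $\Pi(H):=\{\xi:\|H\xi\|_\infty\le1\}$.

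### B. Problem Statement

The plant has state $x[k]\in\mathbb R^n$, input $u[k]\in\mathbb R^m$ and switch $\sigma[k]\in\{0,1\}$:

$$
\begin{aligned}
x[k+1]&=Ax[k]+\sigma[k]Bu[k]+(1-\sigma[k])d[k]+w[k],\\
y[k]&=x[k]+v[k].
\end{aligned}\tag{1}
$$

The signals $d[k]\in\mathcal D$, $w[k]\in\mathcal W$ and $v[k]\in\mathcal V$ are arbitrary. The standing hypotheses of [1] are in force throughout.

**Assumption II.1.** The sets $\mathcal D,\mathcal W,\mathcal V,\mathcal U$ and $\mathcal S\subset\mathcal X$ are polytopes with the origin in their interiors. For some $\varepsilon_p,\varepsilon_m\in(0,1)$,

$$
\mathcal V\subseteq\varepsilon_p\mathcal S,\qquad -\mathcal V\subseteq\varepsilon_m\mathcal S,\qquad \mathcal S^+:=A\mathcal S\oplus\mathcal W\oplus\mathcal D\subseteq\mathcal X. \tag{2}
$$

Put $\mathcal S_c:=\operatorname{conv}(\mathcal S\cup\mathcal S^+)$ and $\mathcal N:=\mathcal V\oplus(-\mathcal V)$. The task is to maintain $x[k]\in\mathcal X$ and $u[k]\in\mathcal U$, acting only to bring the state back into the hands-off region $\mathcal S$.

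## III. Main Results

### A. Theoretical Aspects

While $\sigma[k]=1$, the input is produced by a controller of order $n_K\geq 0$:

$$
x_K[k+1]=A_Kx_K[k]+B_Ky[k],\qquad u[k]=C_Kx_K[k]+D_Ky[k].\tag{3}
$$

Let $\nu:=n+n_K$, $\xi:=(x,x_K)$, $z:=(w,v)\in\mathcal Z:=\mathcal W\times\mathcal V$ and $P:=[\,I_n\ \ O\,]$, so that $x=P\xi$. The closed loop is

$$
\xi[k+1]=A_{CL}\xi[k]+B_{CL}z[k],\qquad u[k]=C_{CL}\xi[k]+D_{CL}z[k],\tag{4}
$$

where $C_{CL}=[\,D_K\ \ C_K\,]$, $D_{CL}=[\,O\ \ D_K\,]$ and

$$
A_{CL}=\begin{bmatrix}A+BD_K&BC_K\\B_K&A_K\end{bmatrix},\qquad
B_{CL}=\begin{bmatrix}I_n&BD_K\\O&B_K\end{bmatrix}.
$$

The conditions of [1] concern two polyhedra $\Omega_I\subset\mathbb R^n$ and $\Omega_O\subset\mathbb R^\nu$ containing the origin:

- **I1)** $\Omega_I\subseteq\varepsilon_s\mathcal S$ for a given $\varepsilon_s\in(0,1)$;
- **I2)** $\{x:\|x\|\le\alpha\}\subseteq\Omega_I\ominus\mathcal N$ for some $\alpha>0$;
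- **I3)** for some $\beta\in(0,1)$ and all $N\geq0$, $\ \bigoplus_{j=0}^NPA_{CL}^jB_{CL}\mathcal Z\subseteq\beta(\Omega_I\ominus\mathcal N)$;
- **O1)** $\mathcal S_c\times\{0\}\subseteq\Omega_O$;
- **O2)** $A_{CL}\Omega_O\oplus B_{CL}\mathcal Z\subseteq\Omega_O$;
- **O3)** $P\Omega_O\subseteq\mathcal X$;
- **O4)** $C_{CL}\Omega_O\oplus D_{CL}\mathcal Z\subseteq\mathcal U$.

With its branches merged, the control procedure of [1] reads as follows.

> **Algorithm 1.** Put $\sigma[k_0-1]:=0$. At each $k\ge k_0$:
>
> 1. Test whether $y[k]-\mathcal V\subseteq\mathcal S$. If $\sigma[k-1]=1$, also test whether $y[k]-\mathcal V\subseteq\Omega_I$.
> 2. If no test fails, set $\sigma[k]=0$ and $u[k]=0$.
> 3. Otherwise set $\sigma[k]=1$, reset $x_K[k]=0$ if $\sigma[k-1]=0$, and apply (3).

Call $k\geq k_0$ an *activation* if $\sigma[k-1]=0$ and $\sigma[k]=1$. This includes $k=k_0$ when $\sigma[k_0]=1$.

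**Theorem III.1.** *Suppose that Assumption II.1, I1), I3) and O1)–O4) hold. Let $\Omega_I$ be described by $q$ linear inequalities, and choose $\lambda>0$ with $\mathcal S_c\subseteq\lambda\mathcal W$. For every $x[k_0]\in\mathcal S_c$, Algorithm 1 has the following properties.*

*a) For all $k\ge k_0$, $x[k]\in\mathcal X$ and $u[k]\in\mathcal U$.*

*b) For every activation $k$, there is an integer $T$ with $\sigma[k+T]=0$ and*

$$
1\le T\le T_{\max}:=\left\lceil\frac{q\lambda\beta}{1-\beta}\right\rceil.\tag{5}
$$

*c) For all $k\ge k_0$, if $\sigma[k]=0$ then $x[k]\in\mathcal S$.*

*Proof.* Deferred to the appendix.

A suitable $\lambda$ exists because $\mathcal S_c$ is bounded and $0\in\operatorname{int}\mathcal W$. The statement therefore contains Theorem III.1 of [1], which additionally assumes I2) and that $A_{CL}$ is Schur, and asserts the existence of some $T_{\max}$.

**Remark III.1.** The vehicle example in [1] takes $\mathcal W$ to be a segment in the plane, so it falls outside Assumption II.1, and (5) is not claimed for it. If $\mathcal W$ merely contains the origin, the conclusions hold for some $T_{\max}$ once the two omitted hypotheses are restored. The small change is given after the proof.

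The second theorem of [1] supplies an inner set.

**Theorem III.2.** *Let $H_I\in\mathbb R^{\nu\times\nu}$ be invertible, $\eta\in(0,1)$ and $\varepsilon_p+\varepsilon_m<\varepsilon_s<1$. Suppose that $\widetilde\Omega_I:=\Pi(H_I)$ satisfies*

- **C1)** $A_{CL}\widetilde\Omega_I\oplus B_{CL}\mathcal Z\subseteq\eta\,\widetilde\Omega_I$;
- **C2)** $P\widetilde\Omega_I\subseteq(\varepsilon_s-\varepsilon_p-\varepsilon_m)\mathcal S$.

*Then:*

*a) $\Omega_I:=P\widetilde\Omega_I\oplus\mathcal N$ satisfies I1)–I3), with $\alpha=1/\|H_I\|$ and $\beta=\eta$;*

*b) $A_{CL}$ is Schur.*

*Proof.* Deferred to the appendix.

Of these conclusions, only I1) and I3) are now needed to apply Theorem III.1.

### B. Synthesis Procedure

Write $\mathcal S=\{x:R_Ix\le\mathbf 1\}$, $\mathcal X=\{x:R_Ox\le\mathbf 1\}$ and $\mathcal U=\{u:H_{\mathcal U}u\le\mathbf 1\}$, where $\mathbf 1$ is a vector of ones. Fix $H_{\mathcal Z}$ with $\mathcal Z\subseteq\Pi(H_{\mathcal Z})$. For $\eta$ and $\varepsilon_s$ as in Theorem III.2, put

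$$
\eta_I:=\eta,\qquad\varepsilon_I:=\varepsilon_s-\varepsilon_p-\varepsilon_m,\qquad\eta_O=\varepsilon_O:=1,
$$

$$
L(M,X,Y):=M^\top Y+Y^\top M-Y^\top XY.
$$

We list the constraints of problem (8) in [1], grouped by type. The shared unknowns are the controller and four $\nu\times\nu$ matrices $H_I,F_I,H_O,F_O$, which [1] denotes by $\widetilde H_I,\widetilde H_{Ii},H_O,H_{Oi}$. Each instance of a group has its own symmetric unknowns $X_i$, diagonal unknowns $\Lambda_i\succeq O$ and fixed matrices $Y_i$.

*Invariance.* For each $\star\in\{I,O\}$ and each standard basis vector $e_j\in\mathbb R^\nu$,

$$
\begin{bmatrix}X_2&O&A_{CL}^\top\\ *&H_{\mathcal Z}^\top\Lambda_2H_{\mathcal Z}&B_{CL}^\top\\ *&*&X_1\end{bmatrix}\succ O,\tag{6a}
$$

$$
\begin{bmatrix}\Lambda_1&I_\nu\\ *&L(H_\star^\top,X_2,Y_2)\end{bmatrix}\succ O,\tag{6b}
$$

$$
\begin{bmatrix}L(F_\star,X_1,Y_1)&e_j\\ *&2\eta_\star-\operatorname{tr}\Lambda_1-\operatorname{tr}\Lambda_2\end{bmatrix}\succ O.\tag{6c}
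$$

*States.* For each $\star\in\{I,O\}$ and each row $g^\top$ of $R_\star$,

$$
\begin{bmatrix}\Lambda_1&F_\star^\top P^\top g\\ *&2\varepsilon_\star-\operatorname{tr}\Lambda_1\end{bmatrix}\succ O.\tag{6d}
$$

*Inputs.* For each row $g^\top$ of $H_{\mathcal U}$, a copy of (6b) with $\star=O$ holds together with

$$
\begin{bmatrix}X_2&O&C_{CL}^\top g\\ *&H_{\mathcal Z}^\top\Lambda_2H_{\mathcal Z}&D_{CL}^\top g\\ *&*&2-\operatorname{tr}\Lambda_1-\operatorname{tr}\Lambda_2\end{bmatrix}\succ O.\tag{6e}
$$

(We read the mismatched indices in (8e), (8o) and (8p) of [1] as running over these rows.)

*Initial states.* For each vertex $\omega$ of $\mathcal S_c$,

$$
\|H_OP^\top\omega\|_\infty\le1.\tag{6f}
$$

The procedure tries to make $F_\star$ the inverse of $H_\star$ by reducing

$$
J:=\|H_IF_I-I_\nu\|_F^2+\|H_OF_O-I_\nu\|_F^2.
$$

Let $J_k$ be the value of $J$ at iterate $k$, and fix $\varepsilon_c>0$.

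> **Algorithm 2** (from [1]).
>
> *Step $0$.* Choose invertible matrices $Y_i$. Minimize $\|[\,H_I\ F_I\ H_O\ F_O\,]\|_F^2$ subject to (6).
>
> *Step $k\ge1$.* In every term $L(M,X,Y)$, set $Y$ to the value of $X^{-1}M$ at iterate $k-1$. Freeze $H_I,H_O$ if $k$ is odd, and $F_I,F_O$ if $k$ is even. Minimize $J$ subject to (6). Stop if $J_{k-1}-J_k<\varepsilon_c$.

Because the matrix inequalities are strict, the minima need not be attained. We allow a step to return any feasible point, provided that for $k\geq1$ it does no worse than the previous iterate whenever that iterate is feasible. This covers the optimizers considered in [1].

**Theorem III.3.** *Suppose that Step 0 is feasible.*

*a) Every later step is well defined and feasible. The values $J_k$ are nonincreasing, hence convergent, and the algorithm stops after finitely many steps.*

*b) At every feasible point of every step, $H_I,F_I,H_O,F_O$ are invertible.*

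*c) At such a point, let $\gamma>0$ be the least eigenvalue among the matrices in (6c) and (6d). If $J\le\gamma^2/(4\nu)$, and in particular if $J=0$, then $\widetilde\Omega_I=\Pi(H_I)$ and $\Omega_O=\Pi(H_O)$ satisfy C1)–C2) and O1)–O4).*

*Proof.* Deferred to the appendix.

**Remark III.2.** Point c) is stated in [1] with an unspecified numerical tolerance and proved there for $J=0$. The threshold above supplies a valid tolerance. As in [1], there is no claim that the iterates always reach it.

## IV. Numerical Example

For a particular controller, (5) can be conservative. The following family shows, however, that a bound depending only on $q$, $\lambda$ and $\beta$ cannot grow sublinearly in $\lambda$.

Take an integer $p\ge2$, the scalar plant $A=B=1$, the static controller $u=-y/p$, and

$$
\mathcal D=\mathcal W=\mathcal V=[-1,1],\qquad\mathcal U=[-10,10],
$$

$$
\Omega_I=[-4p,4p],\qquad\mathcal S=[-8p,8p],\qquad\mathcal X=\Omega_O=[-9p,9p].
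$$

The closed loop is $x[k+1]=(1-1/p)x[k]+w[k]-v[k]/p$. Its accumulated noise has modulus at most $p+1$, while $\Omega_I\ominus\mathcal N$ has radius $4p-2$. Thus I1) and I3) hold with $\varepsilon_s=\beta=1/2$. Conditions O1), O2) and O4) reduce to $8p+2\le9p$, $1+1/p\le9$ and $9+1/p\le10$, and O3) is an equality. With $q=2$ and $\lambda=9p$, the bound is $T_{\max}=2\lambda$.

Start from $x[0]=8p$ with zero noise. The controller activates at once. Bernoulli's inequality gives $x[j]=8p(1-1/p)^j\ge4p$ for $j\le p/2$, so it stays on for more than $p/2=\lambda/18$ instants.

## V. Conclusions and Future Work

When the process-noise set is a neighbourhood of the origin, the bound on accumulated noise already forces the controller of [1] to switch off in bounded time. The proof only counts instants against a finite sum. The synthesis constraints can likewise be checked directly, without retracing their derivation. It would be useful to know whether a similar count applies to lower-dimensional noise that reaches every state direction over several steps.

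## Appendix

### Proof of Theorem III.1

*Point c).* If $\sigma[k]=0$, then $x[k]\in y[k]-\mathcal V\subseteq\mathcal S$.

*Point a).* At an activation $k$, either $k=k_0$, or c) and (1) give $x[k]\in\mathcal S^+$. In both cases

$$
\xi[k]\in\mathcal S_c\times\{0\}.\tag{7}
$$

By O1) and O2), $\xi$ stays in $\Omega_O$ while $\sigma=1$, so O3) and O4) give the constraints. While $\sigma=0$, we have $x\in\mathcal S\subset\mathcal X$ and $u=0\in\mathcal U$.

*Point b).* The set $\mathcal K:=\Omega_I\ominus\mathcal N$ is obtained by tightening the $q$ inequalities of $\Omega_I$. Its interior contains the origin, since I3) with $N=0$ gives $\mathcal W\subseteq\beta\mathcal K$. Write $\mathcal K=\{x:h_i^\top x\le1,\ 1\le i\le q\}$. Then I3) gives

$$
\sum_{j=0}^Nc_{ij}\le\beta\quad\text{for all }i,N,\qquad\text{where }\ c_{ij}:=\max_{z\in\mathcal Z}h_i^\top PA_{CL}^jB_{CL}z\ \ge0.\tag{8}
$$

Shift time so that $0$ is an activation, and suppose that $\sigma[0]=\dots=\sigma[T-1]=1$. By (7), the vector $\bar z:=(x[0]/\lambda,0)$ belongs to $\mathcal Z$, and $\xi[0]=\lambda B_{CL}\bar z$. Hence, for $0\le j<T$,

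$$
x[j]=\lambda PA_{CL}^jB_{CL}\bar z+\sum_{t=0}^{j-1}PA_{CL}^tB_{CL}z[j-1-t].
$$

None of these states lies in $\mathcal K$. Otherwise $y[j]-\mathcal V\subseteq x[j]+\mathcal N\subseteq\Omega_I\subseteq\mathcal S$, which would force $\sigma[j]=0$. So for each $j<T$ there is an $i$ with

$$
1<h_i^\top x[j]\le\lambda c_{ij}+\beta.\tag{9}
$$

Each of the $T$ columns of the nonnegative array $(c_{ij})_{1\le i\le q,\ 0\le j<T}$ thus has an entry exceeding $(1-\beta)/\lambda$. By (8), each of its $q$ rows sums to at most $\beta$. Therefore $T(1-\beta)/\lambda<q\beta$, which proves (5). ∎

*The case in Remark III.1.* Suppose that $\mathcal W$ only contains the origin, but I2) holds and $A_{CL}$ is Schur. Points a) and c) are unaffected, and I2) provides the same description of $\mathcal K$. Inequality (9) holds with $\max_{x\in\mathcal S_c}h_i^\top PA_{CL}^jP^\top x$ in place of $\lambda c_{ij}$. This quantity tends to zero, so at some fixed $j\geq1$ the inequality fails for every $i$. That $j$ serves as $T_{\max}$. This last step is the decay argument of [1].

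### Proof of Theorem III.2

*Point a).* Condition I1) follows from C2), (2) and the convexity of $\mathcal S$. By definition, $P\widetilde\Omega_I\subseteq\Omega_I\ominus\mathcal N$. If $\|x\|\le1/\|H_I\|$, then $(x,0)\in\widetilde\Omega_I$, which gives I2). By C1) and $\eta\widetilde\Omega_I\subseteq\widetilde\Omega_I$, every trajectory of (4) starting at the origin stays in $\eta\widetilde\Omega_I$. Applying $P$ gives I3).

*Point b).* Taking $z=0$ in C1) gives $\|H_IA_{CL}H_I^{-1}\|_\infty\le\eta$. The spectral radius of $A_{CL}$ is therefore at most $\eta<1$. ∎

### Proof of Theorem III.3

Fix a point satisfying (6). Every $X_i$ is a diagonal block of (6a) or (6e), and so is positive definite. For $X\succ O$,

$$
M^\top X^{-1}M-L(M,X,Y)=(M-XY)^\top X^{-1}(M-XY)\succeq O,
$$

and this difference vanishes at $Y=X^{-1}M$. Replacing each $L(M,X,Y)$ by $M^\top X^{-1}M$ thus lowers no eigenvalue in (6b) or (6c). Call the resulting inequalities (6b′) and (6c′).

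*Point a).* After the update of the $Y_i$, constraints (6b) and (6c) evaluated at the previous iterate are exactly (6b′) and (6c′). The rest of (6) is unchanged, and the freezing condition holds trivially. The previous iterate is therefore feasible, so $0\le J_k\le J_{k-1}$. A decrease of at least $\varepsilon_c$ can occur at most $J_0/\varepsilon_c$ times.

*Point b).* The blocks $H_\star X_2^{-1}H_\star^\top$ and $F_\star^\top X_1^{-1}F_\star$ of (6b′) and (6c′) are positive definite. Hence $H_\star$ and $F_\star$ are invertible.

*Point c).* Put $\tau:=\gamma/2$. The last diagonal entry of (6c) with $\star=I$ shows that $\tau\le\eta<1$. Fix $\star$, write $H=H_\star$ and $F=F_\star$, and take $\xi\in\Pi(H)$, $z\in\mathcal Z$ and $\xi^+:=A_{CL}\xi+B_{CL}z$.

Evaluate the three quadratic forms of the $j$th invariance group at the vectors below. Use $s^\top\Lambda_is\le\operatorname{tr}\Lambda_i$ for $\|s\|_\infty\le1$, and note that the last vector has Euclidean norm at least one.

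| Form | Vector | Resulting inequality |
|---|---|---|
| (6b′) | $(H\xi,\,-H^{-\top}X_2\xi)$ | $0\le\operatorname{tr}\Lambda_1-\xi^\top X_2\xi$ |
| (6a) | $(\xi,\,z,\,-X_1^{-1}\xi^+)$ | $0\le\xi^\top X_2\xi+\operatorname{tr}\Lambda_2-(\xi^+)^\top X_1^{-1}\xi^+$ |
| (6c′) | $(F^{-1}\xi^+,\,\pm1)$ | $2\tau\le(\xi^+)^\top X_1^{-1}\xi^+\pm2e_j^\top F^{-1}\xi^++2\eta_\star-\operatorname{tr}\Lambda_1-\operatorname{tr}\Lambda_2$ |

Adding the three lines cancels every $X_i$ and $\Lambda_i$. As $j$ and the sign are arbitrary,

$$
\|F^{-1}\xi^+\|_\infty\le\eta_\star-\tau\le(1-\tau)\eta_\star.\tag{10}
$$

Evaluating (6d) at $(s,-1)$ gives, for every row $g^\top$ of $R_\star$,

$$
g^\top PFs\le\varepsilon_\star-\tau\le(1-\tau)\varepsilon_\star\qquad\text{whenever }\|s\|_\infty\le1.\tag{11}
$$

For $\star=O$, evaluate (6e) at $(\xi,z,-1)$ and add the first line of the table for the accompanying copy of (6b). The result is $g^\top(C_{CL}\xi+D_{CL}z)\le1$ for every row $g^\top$ of $H_{\mathcal U}$, which is O4). Condition O1) follows from (6f) by convexity.

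If $J=0$, then $F^{-1}=H$. In that case (10) gives C1) and O2), while (11) with $s=H\xi$ gives C2) and O3).

More generally, $J\le\gamma^2/(4\nu)$ implies $\|HF-I_\nu\|_\infty\le\sqrt{\nu J}\le\tau$. Thus, for every $\zeta\in\mathbb R^\nu$,

$$
(1-\tau)\|F^{-1}\zeta\|_\infty\le\|H\zeta\|_\infty\le(1+\tau)\|F^{-1}\zeta\|_\infty.
$$

The right inequality and (10) yield $\|H\xi^+\|_\infty\le\eta_\star$, proving C1) and O2). The left inequality permits $s=(1-\tau)F^{-1}\xi$ in (11). This yields $g^\top P\xi\le\varepsilon_\star$, proving C2) and O3). ∎

## References

[1] A. Sperilă, S. Olaru and S. Drobot, "Set-based and dynamical feedback-augmented hands-off control," arXiv:2503.11795, 2025.

[2] M. Nagahara, D. E. Quevedo and D. Nešić, "Maximum hands-off control: A paradigm of control effort minimization," *IEEE Trans. Autom. Control*, vol. 61, no. 3, pp. 735–747, 2016.

[3] Darsana U and A. Kundu, "On maximum hands-off restricted hybrid control for discrete-time switched linear systems," arXiv:2601.17980, 2026.

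[4] F. Tahir and I. M. Jaimoukha, "Low-complexity polytopic invariant sets for linear systems subject to norm-bounded uncertainty," *IEEE Trans. Autom. Control*, vol. 60, no. 5, pp. 1416–1421, 2015.

[5] A. Gupta, H. Köroğlu and P. Falcone, "Computation of low-complexity control-invariant sets for systems with uncertain parameter dependence," *Automatica*, vol. 101, pp. 330–337, 2019.

[6] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Math. Probl. Eng.*, vol. 4, no. 4, pp. 317–367, 1998.

[7] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[8] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[9] Q. Tran Dinh, S. Gumussoy, W. Michiels and M. Diehl, "Combining convex-concave decompositions and linearization approaches for solving BMIs, with application to static output feedback," arXiv:1109.3320, 2011.
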